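\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\law}{\xrightarrow{\mathcal L}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}

\begin{document}

\title[All limit laws for the product of some partial sums]
{All limit laws and their almost sure versions for the product of some partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the partial sums of positive, nondegenerate i.i.d.\ random variables $X_k$. Without moment assumptions, we find all nondegenerate limit laws of $\prod_{k\le n}(S_n-X_k)$ under power normalization, together with their exact domains of attraction. Each of these limit theorems has an almost sure version for weights $d_n\ge0$ whose sums $D_n\to\infty$ satisfy $nd_n=o(D_n/\log\log D_n)$, and here $o$ cannot be replaced by $O$.
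\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent identically distributed (i.i.d.) random variables, strictly positive and not almost surely constant. Put $S_n=X_1+\dots+X_n$, and let $\N$ be a standard normal random variable. Products of partial sums arose in the work of Arnold and Villase\~nor \cite{AV} on records, where $X$ is exponential. Rempa{\l}a and Weso{\l}owski \cite{RW} extended their central limit theorem (CLT) to all laws with finite variance.

\medskip
\noindent\textbf{Theorem RW.} If $\E X=\mu$, $\Var X=\sigma^2<\infty$ and $\gamma=\sigma/\mu$, then
\[
\left(\frac{\prod_{k=1}^nS_k}{n!\,\mu^n}\right)^{1/(\gamma\sqrt n)}\law e^{\sqrt2\,\N}.
\]

An almost sure version is due to Gonchigdanzan and Rempa{\l}a \cite{GR}. Qi \cite{Qi} and Lu and Qi \cite{LQ} treated laws with finite mean in a stable domain of attraction. Miao \cite{M} considered instead the sums with one term left out,
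\[
S_{n,k}=S_n-X_k,\qquad \Pi_n=\prod_{k=1}^nS_{n,k}\qquad(n\ge2),
\]
and obtained the next result.

\medskip
\noindent\textbf{Theorem M.} Under the assumptions of Theorem RW,
\begin{equation}\label{miao}
\left(\frac{\Pi_n}{(n-1)^n\mu^n}\right)^{1/(\gamma\sqrt n)}\law e^{\N},
\end{equation}
and the corresponding almost sure CLT holds with the weights $1/n$.
\medskip

Later papers extended the almost sure statement to unbounded test functions \cite{CTW} and to self-normalized products of mixing sequences \cite{TL}. See also \cite{Wu} for related products in the domain of attraction of the normal law. As far as we know, the existing weak limit theorems for $\Pi_n$ give only sufficient conditions, and only for a lognormal limit.

We consider an arbitrary law of $X$ and an arbitrary power normalization
\begin{equation}\label{Z}
Z_n=\left(\frac{\Pi_n}{B_n^{\,n}}\right)^{1/(na_n)},\qquad a_n>0,\quad B_n>0.
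\end{equation}
In \eqref{miao}, $B_n=(n-1)\mu$ and $a_n=\gamma/\sqrt n$. In Section 2 we determine exactly when some $Z_n$ has a nondegenerate limit, and we list the limits. The list includes cases with infinite mean, and cases in which $X$ has no moment of positive order. In particular, the assumptions of Theorem M turn out to be necessary for \eqref{miao}. In Section 3 we prove the almost sure version of each of these limit theorems and find the critical growth of the weights.

Throughout,
\[
b_n=\log B_n,\qquad L_n=\log S_n,\qquad T_n=n^{-1}\log\Pi_n,
\]
so that $\log Z_n=(T_n-b_n)/a_n$. We write $U_n=O_P(h_n)$ if $U_n/h_n$ is tight, and $U_n=o_P(h_n)$ if $U_n/h_n\to0$ in probability.

\section{Central limit theorem and the other limit laws}

For $0<\alpha<1$, let $\eta_\alpha$ be the positive stable variable with $\E e^{-s\eta_\alpha}=e^{-s^\alpha}$.

\begin{thm}\label{main}
There are $a_n,B_n>0$ such that $Z_n$ converges in law to a nondegenerate random variable $Z$ if and only if one of the following mutually exclusive conditions holds.
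\begin{enumerate}
\item[(I)] Either $\E X^2I(X\le x)$ is slowly varying (put $\alpha=2$), or $\pp(X>x)$ is regularly varying with index $-\alpha$, where $1\le\alpha<2$.
\item[(II)] $\pp(X>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.
\item[(III)] $\pp(X>x)$ is slowly varying, and $\log X$ is in the maximum domain of attraction of a Gumbel or a Fr\'echet law.
\end{enumerate}
The constants and the limits can be taken as follows.
\begin{enumerate}
\item[(I)] Choose $B_n$ and $c_n>0$ with $(S_n-B_n)/c_n\law\xi_\alpha$, a nondegenerate stable variable of index $\alpha$. Put $a_n=c_n/B_n$ for large $n$. Then $a_n\to0$ and $Z=e^{\xi_\alpha}$.
\item[(II)] Choose $B_n$ with $S_n/B_n\law\eta_\alpha$ and put $a_n=1$. Then $Z=\eta_\alpha$.
\item[(III)] Choose $a_n,b_n$ with $(\max_{k\le n}\log X_k-b_n)/a_n\law\zeta$, a Gumbel or Fr\'echet variable. Then $a_n\to\infty$ and $Z=e^{\zeta}$.
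\end{enumerate}
Any other nondegenerate limit of \eqref{Z} has the law of $cZ^r$ for some $c,r>0$.
\end{thm}

\begin{cor}\label{cor}
Some normalization gives $Z_n\law e^{\N}$ if and only if $X$ is in the domain of attraction of the normal law. For given numbers $\mu,\gamma>0$, relation \eqref{miao} holds if and only if $\E X=\mu$ and $\Var X=\gamma^2\mu^2$.
\end{cor}

Both alternatives in (III) occur. If $\pp(X>x)=e^{-\sqrt{\log x}}$ for $x\ge1$, take $b_n=(\log n)^2$ and $a_n=2\log n$. Then $\pp(Z\le x)=e^{-1/x}$ for $x>0$. If $\pp(X>x)=(\log x)^{-\beta}$ for $x\ge e$, with $\beta>0$, take $b_n=0$ and $a_n=n^{1/\beta}$. Then $\pp(Z\le x)=\exp(-(\log x)^{-\beta})$ for $x>1$.

Once $T_n$ has been compared with $L_n$, sufficiency rests on classical results. In case (III) it reflects Darling's theorem \cite{Da} that the sum is dominated by its largest term; see \cite{KL,MS} for small time analogues for subordinators. Most of the work concerns necessity, where $a_n$ could a priori oscillate between $0$ and $\infty$ and $Z$ could have an atom at zero.

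We use the convergence of types theorem and the classical descriptions of stable and max-stable laws and of their domains of attraction \cite{Fe,Re}. In particular, (I) and (II) are the conditions for a positive $X$ to be attracted to a stable law of index $\alpha$. A stable law of index $\alpha\ge1$ has support $\mathbb R$, and a nondegenerate stable variable that is bounded below is a translate of some $c\eta_\alpha$. We also need three specific facts.

First, Esseen's inequality \cite{Es} states that, for an absolute constant $C$,
\begin{equation}\label{ess}
\sup_x\pp(x\le S_n\le x+\lambda)\le C\Big(n\,\E\min\{1,(X_1-X_2)^2/\lambda^2\}\Big)^{-1/2}.
\end{equation}
Second, by Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT},
\begin{equation}\label{tau}
1-\E e^{-X/t}\sim\pp(X>t)\qquad(t\to\infty)
\end{equation}
whenever one of the two sides is slowly varying. Third,
\begin{equation}\label{mellin}
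\E\eta_\alpha^s=\frac{\Gamma(1-s/\alpha)}{\Gamma(1-s)}\quad(s<\alpha),\qquad \E\eta_\alpha^s=\infty\quad(s\ge\alpha).
\end{equation}

\begin{lem}\label{spread}
Suppose that, along some sequence of integers $n\to\infty$, we have $0<h_n\to0$, $(L_n-b_n)^+=O_P(h_n)$, and $\liminf\pp(L_n\ge b_n-Kh_n)>0$ for some $K$. Then, along that sequence,
\[
L_n-b_n=O_P(h_n)\qquad\text{and}\qquad\liminf\sqrt n\,h_n>0 .
\]
\end{lem}

\begin{proof}
Put $c_n=h_nB_n$. The increasing map $w\mapsto(e^{h_nw}-1)/h_n$ takes $(L_n-b_n)/h_n$ to $(S_n-B_n)/c_n$, and it converges locally uniformly to the identity. Hence $(S_n-B_n)^+=O_P(c_n)$, and there are $K',\delta>0$ such that
\begin{equation}\label{conc}
\pp(|S_n-B_n|\le K'c_n)\ge2\delta\quad\text{for large }n.
\end{equation}
By \eqref{ess}, $n\,\E\min\{1,(X_1-X_2)^2/c_n^2\}$ is bounded. Since $X$ is nondegenerate, this forces $c_n\to\infty$. It also gives
\[
n\Var(X\wedge c_n)=O(c_n^2),\qquad n\,\pp(X>c_n)=O(1),
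\]
the latter by restricting the expectation to $\{X_1>c_n,\ X_2\le c_n/2\}$. By Chebyshev's inequality,
\begin{equation}\label{dec}
S_n=v_n+J_n+O_P(c_n),\quad\text{where } v_n=n\,\E(X\wedge c_n),\quad J_n=\sum_{i\le n}(X_i-c_n)^+ .
\end{equation}

We claim that $r_n=B_n-v_n$ satisfies $r_n\le Cc_n$ for some $C$. Otherwise $r_n/c_n\to\infty$ along a subsequence, and there $\pp(J_n>r_n/2)\ge\delta$ eventually, by \eqref{conc} and \eqref{dec}. Choose an integer $\ell$ such that, for every $n$, the probability that $J_n$ has more than $\ell$ nonzero terms is at most $\delta/2$. Then
\[
n\,\pp\big(X-c_n>r_n/(2\ell)\big)\ge\delta/2 .
\]
So the number of terms of $J_n$ exceeding $r_n/(2\ell)$ stochastically dominates a binomial variable with parameters $n$ and $\delta/(2n)$. By the Poisson limit theorem, this number is at least $4\ell$ with probability bounded away from zero. On that event $J_n>2r_n$, and hence $S_n-B_n>r_n+O_P(c_n)$. This contradicts $(S_n-B_n)^+=O_P(c_n)$ and proves the claim.

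Since $J_n\ge0$, the claim and \eqref{dec} give $S_n-B_n=O_P(c_n)$, that is, $L_n-b_n=O_P(h_n)$.

Finally, choose $0<t<t'<\E X\le\infty$ with $\pp(X\le t)>0$. For large $n$ we have $v_n/n\ge t'$, so
\[
\Var(X\wedge c_n)\ge\pp(X\le t)\,(1-t/t')^2(v_n/n)^2 .
\]
Thus $v_n=O(\sqrt n\,c_n)$, and $1/h_n=B_n/c_n\le v_n/c_n+C=O(\sqrt n)$.
\end{proof}

The next lemma replaces the Taylor expansion used in \cite{M}.

\begin{lem}\label{red}
Let $Z\ge0$ be nondegenerate. Then $Z_n\law Z$ if and only if $Z>0$ a.s.\ and $(L_n-b_n)/a_n\law\log Z$. In that case $L_n-T_n=o_P(a_n)$.
\end{lem}

\begin{proof}
Put $\Delta_n=L_n-T_n$ and $R_n=S_n-\max_{k\le n}X_k$. We have $n\Delta_n=-\sum_{k\le n}\log(1-X_k/S_n)$. Apart from one maximal term, all ratios $X_k/S_n$ are at most $1/2$. Since $-\log(1-x)\le2x$ on $[0,1/2]$,
\begin{equation}\label{det}
0\le n\Delta_n\le2+L_n-\log R_n .
\end{equation}
In this proof $m=\lfloor n/2\rfloor$, so $2m\le n\le3m$. We have $R_n\ge\min(S_m,S_{2m}-S_m)$. In particular $R_n\to\infty$ in probability, so that
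\begin{equation}\label{crude}
\pp\big((1-1/n)L_n\le T_n\le L_n\big)\to1 .
\end{equation}

\emph{Step 1. If $U_n-b_n=O_P(a_n)$, where $(U_n)$ is either $(T_n)$ or $(L_n)$, then $\Delta_n=o_P(a_n)$.}
For every $y$,
\[
\pp(L_m\le y)^3\le\pp(L_{3m}\le y+\log3)\le\pp(U_n\le y+\log3).
\]
Therefore $(b_n-\log R_n)^+=O_P(1+a_n)$. By \eqref{det}, $(n-1)\Delta_n\le2+U_n-\log R_n$, and so
\[
\Delta_n=O_P\big((1+a_n)/n\big).
\]
If $na_n$ were bounded along a subsequence, we would have $L_n-b_n=O_P(1/n)$ there. This is impossible by Lemma \ref{spread} with $h_n=1/n$. Hence $na_n\to\infty$ and $\Delta_n=o_P(a_n)$.

\emph{Step 2. If $Z_n\law Z$, then $p=\pp(Z=0)$ is zero.}
As $Z$ is nondegenerate, $p<1$. Suppose that $p>0$. Weak convergence gives $(T_n-b_n)^+=O_P(a_n)$ and, for some $y_0>0$ and all $y$,
\begin{equation}\label{port}
\liminf_n\pp(T_n<b_n-ya_n)\ge p,\qquad \liminf_n\pp(T_n>b_n-y_0a_n)>\frac{1-p}2 .
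\end{equation}
Moreover, $\limsup_n\pp(T_n<b_n-ya_n)\to p$ as $y\to\infty$.

Put $g_n=1+a_n+|b_n|/n$. By \eqref{crude}, $(L_m-b_m)^+=O_P(g_m)$. Since $T_n\le L_{3m}$ and $S_{3m}$ is a sum of three copies of $S_m$, also $(T_n-b_m)^+=O_P(g_m)$. In the other direction, for $y>0$, \eqref{crude} gives
\begin{align*}
\pp\big(T_n<b_m-(y+1)g_m\big)&\le\pp(L_n<b_m-ya_m)+o(1)\\
&\le\pp(T_m<b_m-ya_m)^2+o(1).
\end{align*}
Here we used that $S_n$ dominates two independent copies of $S_m$, and that $T_m\le L_m$. Since $p^2<p$, there is a $K$ with
\[
\limsup_n\pp(T_n<b_m-Kg_m)<p,\qquad \limsup_n\pp(T_n>b_m+Kg_m)<\frac{1-p}2 .
\]
Comparing with \eqref{port}, we get for each fixed $y>y_0$ and all large $n$
\[
b_m-Kg_m\le b_n-ya_n\le b_n-y_0a_n\le b_m+Kg_m .
\]
As $y$ is arbitrary, $a_n=o(g_m)$ and $b_n-b_m=O(g_m)$. Consequently $g_n\le1+\frac34g_m$ for large $n$, so $(g_n)$ is bounded. It follows that $a_n\to0$ and $b_n=O(\log n)$. By \eqref{crude}, $\Delta_n=O_P(n^{-1}\log n)$.

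Lemma \ref{spread} now applies with $h_n=a_n+n^{-1}\log n$. Its second conclusion shows that $h_n\sim a_n$. Its first conclusion then gives $T_n-b_n=O_P(a_n)$, contrary to $p>0$.

The two steps together prove the lemma.
\end{proof}

\begin{lem}\label{tri}
Suppose that $(L_n-b_n)/a_n\law W$, where $W$ is real and nondegenerate. Then $a_n$ has a limit $a\in[0,\infty]$. If $a=0$, then $W$ is stable. If $a=\infty$, then $W$ is max-stable. Otherwise $e^{aW}\eqd c\eta_\alpha$ for some $c>0$ and $0<\alpha<1$.
\end{lem}

\begin{proof}
Let $\A$ be the set of limit points of $(a_n)$ in $[0,\infty]$.

\emph{Step 1. An equation for each $a\in\A$.}
Fix $k$. For $0<a<\infty$ and $w\in\mathbb R^k$ put
\[
\Psi_a(w)=\frac1a\log\Big(\frac1k\sum_{j=1}^ke^{aw_j}\Big).
\]
This extends continuously to $[0,\infty]\times\mathbb R^k$, with $\Psi_0$ the arithmetic mean and $\Psi_\infty$ the maximum. Split $S_{kn}$ into $k$ blocks of length $n$. Along a subsequence on which $a_n\to a$, we obtain
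\[
\frac{L_{kn}-b_n-\log k}{a_n}\law\Psi_a(W_1,\dots,W_k),
\]
where the $W_j$ are independent copies of $W$. The limit lies between $\min_jW_j$ and $\max_jW_j$, so it is nondegenerate. We also have $(L_{kn}-b_{kn})/a_{kn}\law W$. By convergence of types, $a_{kn}/a_n\to r_k\in(0,\infty)$ along the subsequence, and
\[
\Psi_a(W_1,\dots,W_k)\eqd r_kW+s_k
\]
for some real $s_k$. Thus $W$ is stable if $0\in\A$, and max-stable if $\infty\in\A$.

If $a\in\A\cap(0,\infty)$, then $ar_k\in\A$ for all $k$. In this case independent copies $V_j$ of $V=e^{aW}$ satisfy
\begin{equation}\label{fe}
\Sigma_k:=V_1+\dots+V_k\eqd t_kV^{r_k}\qquad(k\ge1),
\end{equation}
with $t_k>0$ and $t_1=r_1=1$.

\emph{Step 2. In \eqref{fe}, all $r_k$ equal $1$.}
Let $\kappa=\sup\{s\ge0:\E V^s<\infty\}$. The variables $\Sigma_k$ and $V$ have the same finite positive moments, so $\kappa=\kappa/r_k$. It is therefore enough to exclude $\kappa=\infty$ and $\kappa=0$.

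Suppose that $\kappa=\infty$. By the CLT, $\sqrt k\log(\Sigma_k/(k\E V))$ has a nondegenerate normal limit. Each of these variables has the type of $W$, so $W$ is normal. Hence $V$ and $V_1+V_2$ are both lognormal. A lognormal variable $U$ with $v=\Var U/(\E U)^2$ satisfies $\E(U-\E U)^3/(\E U)^3=v^2(v+3)$. In passing from $V$ to $V_1+V_2$, the first ratio is divided by $2$ and the second by $4$. Thus $v^2(v+3)=v^2(v/2+3)$, and $v=0$. This is a contradiction.

Suppose that $\kappa=0$ and $\infty\notin\A$. Then $\A$ is bounded, and so is $(r_k)$. Choose $K$ with $\pp(|r_k\log V|\le K)\ge3/4$ for all $k$. By \eqref{fe},
\[
\pp(\Sigma_{2k}\le2e^Kt_k)\ge9/16,\qquad\pp(\Sigma_{2k}\ge e^{-K}t_{2k})\ge3/4 .
\]
These events intersect, so $t_{2k}\le Qt_k$ with $Q=2e^{2K}$. Therefore
\[
\pp(V\le e^KQ^j)^{2^j}\ge\pp(\Sigma_{2^j}\le e^Kt_{2^j})\ge3/4 .
\]
This gives $\pp(V>e^KQ^j)\le2^{-j}$ for all $j$, contrary to $\kappa=0$.

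Suppose that $\kappa=0$ and $\infty\in\A$. Then $W$ is max-stable and has no exponential moment of positive order, so it is of Fr\'echet type. Multiplying $V$ by a constant changes only the $t_k$. We may thus assume that $Y=\log V$ satisfies $\pp(Y\le y)=\exp(-\lambda y^{-\beta})$ for $y>0$, where $\lambda,\beta>0$. Comparing left endpoints in \eqref{fe} gives $t_2=2$. Since
\[
\max(V_1,V_2)\le V_1+V_2\le2\max(V_1,V_2),
\]
we have $\pp(\log\Sigma_2>y)\sim2\lambda y^{-\beta}$. Comparing tails in \eqref{fe} now gives $r_2=2^{1/\beta}$. But $2^{1/\beta}Y$ is distributed as the maximum of two independent copies of $Y$, so $V_1+V_2\eqd2\max(V_1,V_2)$. This is impossible, because the left side is a.s.\ strictly smaller than the right side.

Hence $r_k=1$ for all $k$. So $V$ is positive, nondegenerate and strictly stable, that is, $V\eqd c\eta_\alpha$.

\emph{Step 3. The set $\A$ has only one point.}
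Put $\theta=\sup\{s\ge0:\E e^{sW}<\infty\}$. If $a\in\A\cap(0,\infty)$, Step 2 and \eqref{mellin} give
\begin{equation}\label{var}
\theta=a\alpha\in(0,\infty),\qquad \Var W=\frac{\pi^2}6\Big(\frac1{\theta^2}-\frac1{a^2}\Big).
\end{equation}
So the law of $W$ determines $a$. This law is not stable, since a stable law with finite variance is normal and has $\theta=\infty$. It is not max-stable either, since a max-stable law with $0<\theta<\infty$ is Gumbel and has variance $\pi^2/(6\theta^2)$. Thus $\A=\{a\}$.

It remains to exclude $\A=\{0,\infty\}$, in which case $W$ is both stable and max-stable. Gumbel and reversed Weibull laws have finite variance and are not normal, so they are not stable. Hence $W$ is of Fr\'echet type, with a finite left endpoint $u$, and $\log(W-u)$ is Gumbel. Stability gives $W-u\eqd c\eta_\alpha$. But the computation in \eqref{var} shows that $\log\eta_\alpha$ is not Gumbel.
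\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{red}, we have to decide when
\begin{equation}\label{LW}
(L_n-b_n)/a_n\law W
\end{equation}
with $W$ real and nondegenerate, and then $Z=e^W$. We first rewrite \eqref{LW} in two cases. If $a_n\to0$, it is equivalent to
\begin{equation}\label{lin}
(S_n-B_n)/(a_nB_n)\law W .
\end{equation}
Next let $H(y)=\E\exp(-Xe^{-y})$. Then $H^n$ is the distribution function of $L_n-\log\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. So if $a_n\to\infty$ and $W$ has a continuous distribution function $G$, then \eqref{LW} is equivalent to $H(b_n+a_nx)^n\to G(x)$ for all $x$. This in turn means that
\begin{equation}\label{ev}
n\big(1-H(b_n+a_nx)\big)\to-\log G(x)\quad\text{whenever }0<G(x)<1 .
\end{equation}

\emph{Sufficiency.} In case (I), $S_n>0$ and $\xi_\alpha$ is unbounded below, so $B_n/c_n\to\infty$. Thus $a_n\to0$, and \eqref{lin} holds with $W=\xi_\alpha$. In case (II), \eqref{LW} holds with $W=\log\eta_\alpha$.

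In case (III), let $G$ be the distribution function of $\zeta$. Convergence of the maxima is equivalent to
\begin{equation}\label{ev2}
n\,\pp(\log X>b_n+a_nx)\to-\log G(x)\quad\text{whenever }0<G(x)<1 .
\end{equation}
Here $b_n+a_nx\to\infty$, since $X$ is unbounded. If $a_n$ were bounded along a subsequence, slow variation would make the limit in \eqref{ev2} independent of $x$. Hence $a_n\to\infty$, and \eqref{ev} follows from \eqref{ev2} and \eqref{tau}.

\emph{Necessity.} Assume \eqref{LW}. By Lemma \ref{tri}, $a=\lim a_n$ exists in $[0,\infty]$. If $0<a<\infty$, then $S_n/B_n\law e^{aW}\eqd c\eta_\alpha$, which gives (II).

If $a=0$, then by \eqref{lin} $X$ is in a stable domain of attraction, so (I) or (II) holds. Under (II), $L_n$ has a nondegenerate limit with norming constants equal to $1$. By convergence of types this is incompatible with $a=0$. So (I) holds.

Let $a=\infty$. Then $W$ is max-stable and \eqref{ev} holds, locally uniformly in $x$ by monotonicity. Thus $H$ is in the maximum domain of attraction of $G$. Since $H$ has an infinite right endpoint, $G$ is of Gumbel or Fr\'echet type.

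Fix $x$ with $\tau=-\log G(x)\in(0,\infty)$, and put $y_n=b_n+a_nx$. Then $y_n\to\infty$. For every real $u$ we have $u/a_n\to0$, and so $n(1-H(y_n+u))\to\tau$. For large $y$ let $n(y)$ be the largest $n$ with $y_n\le y$. Since $y_{n(y)}\le y<y_{n(y)+1}$, monotonicity gives
\[
1-H(y+u)\sim\tau/n(y)\qquad(y\to\infty)
\]
for each $u$. So $1-H(\log t)=1-\E e^{-X/t}$ is slowly varying. By \eqref{tau}, $\pp(X>t)$ is slowly varying and \eqref{ev2} holds. This is (III).

Finally, by convergence of types, two admissible sequences $(a_n)$ have a ratio with a finite positive limit, and the corresponding limits $W$ have the same type. Hence the three cases exclude one another, and $Z$ is unique up to $Z\mapsto cZ^r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Among the variables $\xi_\alpha$, $\log\eta_\alpha$ and $\zeta$, only $\xi_2$ is normal. This proves the first assertion. By Lemma \ref{red} and \eqref{lin}, relation \eqref{miao} is equivalent to $(S_n-n\mu)/(\gamma\mu\sqrt n)\law\N$. By the classical CLT and its converse, this holds exactly when $\E X=\mu$ and $\Var X=\gamma^2\mu^2$.
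\end{proof}

\section{Almost sure limit theorem}

Let $d_n\ge0$ and $D_N=\sum_{n=2}^Nd_n\to\infty$. The almost sure CLT of Brosamler \cite{Br}, Schatte \cite{Sc} and Lacey and Philipp \cite{LP} says that, for finite variance and $d_n=1/n$,
\begin{equation}\label{as}
\frac1{D_N}\sum_{n=2}^Nd_n\,I\Big(\frac{S_n-n\mu}{\sigma\sqrt n}\le x\Big)\to\pp(\N\le x)\quad\text{a.s.}
\end{equation}
Berkes and Cs\'aki \cite{BC} obtained such versions for a wide class of weak limit theorems. H\"ormann \cite{Ho} studied how large the weights in \eqref{as} may be. Under regularity assumptions, he showed that $nd_n=O(D_n/(\log\log D_n)^\beta)$ suffices when $\beta>3$ and does not suffice when $\beta<1$.

We find the critical size of the weights for all the limit laws of Theorem \ref{main}. The positive result needs no regularity of the weights.

\begin{thm}\label{asthm}
Suppose that $Z_n\law Z$, where $Z$ is nondegenerate with distribution function $F$.

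\textup{(a)} If
\begin{equation}\label{K}
nd_n=o\Big(\frac{D_n}{\log\log D_n}\Big),
\end{equation}
then almost surely, for all real $x$,
\begin{equation}\label{asl}
\lim_{N\to\infty}\frac1{D_N}\sum_{n=2}^Nd_n\,I(Z_n\le x)=F(x).
\end{equation}

\textup{(b)} If
\begin{equation}\label{notK}
\liminf_{n\to\infty}\frac{nd_n\log\log n}{D_n}>0,
\end{equation}
then for each $x$ with $0<F(x)<1$, relation \eqref{asl} fails with probability one.
\end{thm}

For example, let $D_n=\exp\big(c\log n/(\log\log n)^\beta\big)$ for large $n$, where $c,\beta>0$. Then $nd_n\sim cD_n/(\log\log n)^\beta$ and $\log\log D_n\sim\log\log n$. So \eqref{asl} holds exactly when $\beta>1$. The case $\beta=1$ shows that $o$ cannot be replaced by $O$ in \eqref{K}.

Part (a) uses only the symmetry of $\Pi_n$. Let $\F_k=\sigma(X_1,\dots,X_k)$. Call a function of $X_1,X_2,\dots$ \emph{$n$-symmetric} if it is invariant under permutations of $X_1,\dots,X_n$. If $U\in L^2$ is $rk$-symmetric, where $r,k$ are positive integers, then
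\begin{equation}\label{contr}
\Var\big(\E(U\mid\F_k)\big)\le r^{-1}\Var U .
\end{equation}
Indeed, let $U_1,\dots,U_r$ be the conditional expectations of $U$ given each of the first $r$ blocks of $k$ variables. They are independent with a common variance $v$, and $\Cov(U,U_i)=v$. Hence $0\le\Var(U-\sum_iU_i)=\Var U-rv$.

Inequality \eqref{contr} is well known; compare the maximal correlation theorem in \cite{DKS}. We turn it into an exponential bound by an $L^2$ argument of the kind used for Markov chains with a spectral gap, as in \cite{LeP}.

\begin{lem}\label{hoef}
Let $f_n$ be $\F_n$-measurable and $n$-symmetric, with $|f_n|\le1$ and $\E f_n=0$. Put $\omega_N=\max_{2\le n\le N}nd_n$. If $D_N>0$, then for every $t>0$,
\[
\pp\Big(\Big|\sum_{n=2}^Nd_nf_n\Big|>tD_N\Big)\le2\exp\Big(-\frac{t^2D_N}{624\,\omega_N}\Big).
\]
\end{lem}

\begin{proof}
For $j\ge0$, let $Y_j$ and $w_j$ be the sums of $d_nf_n$ and of $d_n$ over those $n\in[2,N]$ with $4^j\le n<4^{j+1}$. Then $|Y_j|\le w_j\le3\omega_N$, and so $\sum_jw_j^2\le3\omega_ND_N$.

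Let $\mathcal G_0$ be trivial and $\mathcal G_j=\F_{4^{j-1}}$ for $j\ge1$. Fix a real $\lambda$ and put
\[
h_j=\E\big(e^{\lambda(Y_j+Y_{j+2}+Y_{j+4}+\cdots)}\mid\mathcal G_j\big).
\]
Since $Y_j$ is $\mathcal G_{j+2}$-measurable, $h_j=\E(U\mid\mathcal G_j)$ with $U=e^{\lambda Y_j}h_{j+2}$. The variable $U$ is $4^j$-symmetric, so \eqref{contr} gives
\[
\E h_j^2\le(\E U)^2+\tfrac14\Var U .
\]
Write $\varepsilon=|\lambda|w_j$, $m=\E h_{j+2}$ and $s=(\Var h_{j+2})^{1/2}$.

Suppose first that $\varepsilon\le1/4$. Then $|e^{\lambda Y_j}-1|\le2\varepsilon$ and $\E e^{\lambda Y_j}\le1+\varepsilon^2$. Therefore
\[
0\le\E U\le(1+\varepsilon^2)m+2\varepsilon s,\qquad(\Var U)^{1/2}\le\|U-m\|_2\le2\varepsilon m+\tfrac32s .
\]
Using $6\varepsilon ms\le48\varepsilon^2m^2+\frac3{16}s^2$, we obtain
\[
\E h_j^2\le(1+4\varepsilon^2)m^2+6\varepsilon ms+\tfrac{13}{16}s^2\le e^{52\varepsilon^2}\E h_{j+2}^2 .
\]
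If $\varepsilon>1/4$, the last bound follows from $\E h_j^2\le\E U^2\le e^{2\varepsilon}\E h_{j+2}^2$.

Since $h_j=1$ for large $j$, iteration gives $\E h_0\le\exp(26\lambda^2\sum_{j\text{ even}}w_j^2)$, and similarly for $h_1$ and the odd indices. We apply these bounds with $2\lambda$ in place of $\lambda$. By the Cauchy--Schwarz inequality,
\[
\E\exp\Big(\lambda\sum_jY_j\Big)\le\exp\Big(52\lambda^2\sum_jw_j^2\Big)\le\exp(156\lambda^2\omega_ND_N).
\]
Markov's inequality with $\lambda=\pm t/(312\,\omega_N)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asthm}]
By Theorem \ref{main}, $F$ is continuous.

(a) Fix $x$. Put $f_n=I(Z_n\le x)-\pp(Z_n\le x)$ and $M_N=\sum_{n=2}^Nd_nf_n$. The function $u/\log\log u$ eventually increases to infinity, so \eqref{K} gives $\omega_N=o(D_N/\log\log D_N)$. By Lemma \ref{hoef}, for each $t>0$ and all large $N$,
\[
\pp(|M_N|>tD_N)\le2(\log D_N)^{-2}.
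\]
Fix $\theta>1$ and let $N_i$ be the first $N$ with $D_N\ge\theta^i$. Since $d_N/D_N\to0$, we have $D_{N_i}\sim\theta^i$. The Borel--Cantelli lemma gives $M_{N_i}/D_{N_i}\to0$ a.s.

For $N_i\le N\le N_{i+1}$ we have $|M_N-M_{N_i}|\le D_{N_{i+1}}-D_{N_i}$. Thus $\limsup|M_N|/D_N\le\theta-1$ a.s. Letting $\theta\downarrow1$ and using $\pp(Z_n\le x)\to F(x)$, we get \eqref{asl} almost surely for this $x$. It then holds simultaneously for all rational $x$, and for all real $x$ by monotonicity and the continuity of $F$.

(b) The idea is that of the Erd\H os--R\'enyi law \cite{ER}: long runs of exceptional blocks occur, and they carry a fixed share of the weight. Put $q=1-F(x)\in(0,1)$ and $I_n=I(Z_n>x)$. By Lemma \ref{red}, \eqref{LW} holds with $W=\log Z$.

\emph{Step 1. If $m=m(n)\ge n$ and $m/n\to1$, then $\E|I_m-I_n|\to0$.}
We first show that
\begin{equation}\label{cont}
L_m-L_n-\log(m/n)=o_P(a_n).
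\end{equation}
By Lemma \ref{tri}, $a=\lim a_n$ exists. If $a>0$, then \eqref{cont} follows from $S_n/S_m\le1$ and $\E(S_n/S_m)=n/m\to1$.

If $a=0$, put $c_n=a_nB_n$ and let $\psi_n$ be the characteristic function of $(X-B_n/n)/c_n$. By \eqref{lin}, $\psi_n^n$ converges locally uniformly to a stable characteristic function, which has no zeros. The continuous logarithms therefore converge, and $\psi_n^{m-n}\to1$. Hence
\[
S_m-\frac mnS_n=\Big(S_m-S_n-\frac{m-n}nB_n\Big)-\frac{m-n}n(S_n-B_n)=o_P(c_n).
\]
As $S_n/B_n\to1$ in probability, \eqref{cont} follows.

By \eqref{cont} and convergence of types, $a_m/a_n\to1$ and $b_m-b_n-\log(m/n)=o(a_n)$. Together with Lemma \ref{red}, this gives $\log Z_m-\log Z_n\to0$ in probability. The assertion follows since $F$ is continuous.

\emph{Step 2. Exceptional blocks.}
There is a $\theta>1$ such that
\[
\E|I_m-I_n|\le q(1-q)/8\quad\text{for all large $n$ and all $m\in[n,\theta n]$.}
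\]
Otherwise we could choose violating pairs with $n\to\infty$ and $m/n\to1$, contrary to Step 1.

By \eqref{notK}, $d_n>0$ for large $n$. For large $j$, let $\bar I_j$ be the average of the $I_n$, with weights $d_n$, over the block $\theta^j\le n<\theta^{j+1}$. Let $n_j$ be the first integer in this block, and put $E_j=\{\bar I_j\ge(1+q)/2\}$. By Markov's inequality, for large $j$,
\[
\pp(E_j)\ge\pp(I_{n_j}=1)-\pp\Big(|\bar I_j-I_{n_j}|>\frac{1-q}2\Big)\ge q-o(1)-\frac q4\ge\frac q2 .
\]

\emph{Step 3. Long runs.}
Choose $\delta>0$ with $(q/2)^\delta\ge2^{-1/2}$. For large $i$ put $k_i=\lfloor\delta i\rfloor$ and $u_i=\lfloor2^i/(2k_i)\rfloor$, and define
\[
A_{i,l}=\bigcap_{0\le j<k_i}E_{2^i+2lk_i+j},\qquad0\le l<u_i .
\]
Each $E_j$ is an increasing event in finitely many of the independent variables $X_1,X_2,\dots$. Such events are positively correlated by Harris's inequality \cite{EPW}. Hence $\pp(A_{i,l})\ge(q/2)^{k_i}\ge2^{-i/2}$.

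Let $i$ be so large that $\theta^{k_i}\ge4$, and let $l<l'$. Put $k=\lfloor\theta^{2^i+(2l+1)k_i}\rfloor$. Then $A_{i,l}\in\F_k$, while the indicator of $A_{i,l'}$ is $4^{l'-l}k$-symmetric. By \eqref{contr} and the Cauchy--Schwarz inequality,
\[
\big|\Cov\big(I(A_{i,l}),I(A_{i,l'})\big)\big|\le2^{-(l'-l)}\sqrt{\pp(A_{i,l})\pp(A_{i,l'})}.
\]
So $\nu_i=\sum_lI(A_{i,l})$ satisfies $\Var\nu_i\le3\E\nu_i$. Chebyshev's inequality gives
\[
\pp(\nu_i=0)\le3/\E\nu_i\le3\cdot2^{i/2}/u_i ,
\]
which is summable. Thus almost surely, for every large $i$, some $A_{i,l}$ occurs.

Let $(N_i',N_i]$ be the interval of integers covered by the blocks of such an event. Then
\begin{equation}\label{run}
\sum_{N_i'<n\le N_i}d_nI_n\ge\frac{1+q}2\,(D_{N_i}-D_{N_i'}).
\end{equation}
For large $i$ we have $\log\log n\le i$ on this interval, and the sum of $1/n$ over it is at least $\frac12k_i\log\theta$. By \eqref{notK}, there is a constant $c>0$ such that
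\[
\log\frac{D_{N_i}}{D_{N_i'}}\ge\sum_{N_i'<n\le N_i}\frac{d_n}{D_n}\ge c .
\]
So $D_{N_i}-D_{N_i'}\ge(1-e^{-c})D_{N_i}$. If \eqref{asl} held, the left side of \eqref{run} would equal $q(D_{N_i}-D_{N_i'})+o(D_{N_i})$. Since $q<(1+q)/2$, this is impossible.
\end{proof}

\end{document}
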